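# Optimal Drifted Regret for Bandits with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal rate of the *drifted regret*, which Masoudian, Zimmert and Seldin (2022) introduced as a tool for analysing bandits with delayed feedback. It charges each loss to the distribution the learner holds when the observation arrives, and so measures the cost of exploring with an outdated policy. With $K$ arms, a fixed delay $d\le T/2$ and a horizon $T\gtrsim K\log^2K$, the minimax drifted regret is $\Theta(\sqrt{KT}+\sqrt{Kd\log K})$. Delays up to order $T/\log K$ therefore cost only a constant factor. For arbitrary unknown delays, with observations read one at a time, we give an algorithm with drifted regret $\mathcal O(\sqrt{KT}+\sqrt{K\sigma_{max}\log K})$ in the adversarial regime and $\mathcal O(\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\sqrt{K\sigma_{max}\log K})$ in the stochastic regime. Here $\Delta_i$ are the suboptimality gaps and $\sigma_{max}$ is the maximal number of outstanding observations. The additive term is unavoidable in both bounds. Finally, we show that multiplicative drift control forces drifted regret $\Omega(d\log K)$, and that every deterministic non-increasing tuning of the usual hybrid regularizer suffers $\Omega(d^{2/3})$, even with two arms.

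## 1 Introduction

Delay harms a bandit learner in two ways. The learner must act without its latest observations, and the observations it does receive were collected by an older policy, which may have neglected the arms that matter now. The combined effect is well understood. In the adversarial regime with a fixed delay $d$, the minimax regret is of order $\sqrt{KT}+\sqrt{dT\log K}$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). In the stochastic regime, delay adds a term linear in the number of outstanding observations (Joulani et al., 2013). Schlisselberg et al. (2025) attain both rates with one algorithm, up to logarithmic factors.

We ask how much the second effect costs on its own. The drifted regret of Masoudian et al. (2022) isolates it by charging the loss of round $s$ to $x_{s+d_s}$, the distribution held when the observation arrives. With full information this removes the effect of delay entirely, a fact underlying the reductions of Joulani et al. (2016) and Ryabchenko et al. (2026). With bandit feedback and a fixed delay, it gives a game in which the current policy is evaluated while the data come from the policy of $d$ updates ago. Asynchronous actor–learner systems face this situation under the name *policy lag* (Espeholt et al., 2018).

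The difficulty is that the variance of importance weighting now involves the ratio $x_{s+d_s,i}/x_{s,i}$. Masoudian et al. (2022) control it for Follow The Regularized Leader (FTRL) with the hybrid regularizer of Zimmert and Seldin (2020),

$$-2\eta_t^{-1}\sum_i\sqrt{x_i}+\gamma_t^{-1}\sum_i x_i(\log x_i-1).\tag{1}$$

Their Key Lemma shows that, with suitably damped learning rates, no probability more than doubles within $d_{max}$ rounds. The damping requires knowledge of the maximal delay $d_{max}$ and adds $d_{max}K^{1/3}\log K$ to the bounds. Van der Hoeven et al. (2023) obtain stability from a log-barrier. Masoudian et al. (2024) remove the knowledge of $d_{max}$, with bounds that contain $K\sigma_{max}$. Jin et al. (2022) instead bias the loss estimates and pay for the movement of the policy.

Two other models separate the sampling distribution from the evaluated one. In decoupled bandits the learner chooses the sampling distribution freely (Avner et al., 2012; Rouyer and Seldin, 2020). In the off-policy model of Gabbianelli et al. (2022) it is fixed, and the regret depends on how well it covers the comparator. In our problem the learner must pay for its coverage, and must do so before it knows which arms will need it. To our knowledge, the optimal rate in this problem has not been studied.

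Our algorithm leaves the ratio $x_{s+d_s,i}/x_{s,i}$ uncontrolled. It counts outstanding observations separately for each arm and each scale of probability, and builds these counts into the regularizer. When a poorly sampled observation arrives, a count decreases, and this produces a negative term that cancels the excess variance.

Tuning by outstanding observations is due to Zimmert and Seldin (2020). Cancelling importance weights against a negative term from a changing regularizer appears in Agarwal et al. (2017) and Lee et al. (2020). Huang et al. (2023) treat regularization as a budget held by outstanding rounds. The new feature of our construction is that each increase of a count alters the regularizer only away from the current iterate, so it costs nothing.

Our contributions are as follows.

1. We give a best-of-both-worlds algorithm whose drifted regret is, up to constants, the no-delay regret of Tsallis-INF plus $\sqrt{K\sigma_{max}\log K}$. It needs no knowledge of the delays or the horizon.
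2. We prove matching lower bounds. They determine the minimax rate for fixed delays. They also show that, under variable delays, adversarial optimality forces the additive term even when the losses are constant.
3. We prove that neither multiplicative drift control nor a deterministic non-increasing tuning of (1) can attain this rate.

## 2 Problem Setting

There are $K\ge2$ arms. In round $t$ the learner chooses a distribution $x_t$ over the arms and draws $I_t\sim x_t$. The observation $(t,\ell_{t,I_t})$ arrives at the end of round $t+d_t$, where $\ell_t\in[0,1]^K$. The delays are fixed before the game and are not announced.

In the adversarial regime the losses are also fixed before the game. In the stochastic regime they are i.i.d., with a unique best arm $i^*$ and gaps $\Delta_i=\mathbb E[\ell_{t,i}-\ell_{t,i^*}]$. The drifted regret is

$$\overline{Reg}^{drift}_T=\max_{j\in[K]}\ \mathbb E\Bigg[\sum_{s:\,s+d_s\le T}\big(\langle x_{s+d_s},\ell_s\rangle-\ell_{s,j}\big)\Bigg].$$

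Masoudian et al. (2022) write this quantity with unbiased estimates in place of the losses. The two forms agree for their algorithm and for ours.

We assume that at most one observation arrives per round, as is the case for fixed delays. In particular, we do not release the remaining observations in round $T$. Charging $a$ simultaneous arrivals to one distribution costs $\Omega(a)$ even with full information, which has nothing to do with exploration. Remark 3 covers simultaneous arrivals that are read one at a time.

**Additional Notation.** Let $\sigma_t=|\{s<t:s+d_s\ge t\}|$ and $\sigma_{max}=\max_{t\le T}\sigma_t$. Let $\mathcal T\subseteq[T]$ be the set of rounds with an arrival, and $n_t$ the number of arrivals before round $t$. We write $\bar x$ for the uniform distribution and $e_j$ for the $j$-th vertex of the simplex $\Delta^{K-1}$. The Bregman divergence of $f$ is $D_f$, and $\mathrm{kl}$ is the Bernoulli relative entropy. For $\Psi(x)=2-2\sum_i\sqrt{x_i}$ and $\phi(z)=z\log z$,

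$$D_\Psi(x,y)=\sum_i\frac{(\sqrt{x_i}-\sqrt{y_i})^2}{\sqrt{y_i}},\qquad D_\phi(z,y)=z\log\frac zy-z+y.$$

## 3 Algorithm

For each *level* $k=1,2,\dots$ and $z\in[0,1]$, define

$$q_k=e^{-k},\qquad \beta_k=4\sqrt{e^k/k},\qquad g_k(z)=\beta_k\int_{q_k}^z\Big(k+\log\frac1u\Big)\,du .$$

The function $g_k$ is increasing and concave, and it changes sign at $q_k$. Put $g_k^+=\max\{g_k,0\}$ and $g_k^-=\max\{-g_k,0\}$. The algorithm maintains the counts

$$\sigma_{t,i,k}=\big|\{s<t:\ s+d_s\ge t,\ x_{s,i}<q_k\}\big|.$$

Its regularizer is

$$F_t(x)=\eta_t^{-1}\Psi(x)+\lambda_tB(x)-\sum_{i,k}\sqrt{\sigma_{t,i,k}}\;g_k^+(x_i),\qquad B(x)=\sum_{i,k}g_k^-(x_i),\tag{2}$$

where

$$\eta_t^{-1}=8\sqrt{n_t+64},\qquad\lambda_t=\max_{s\le t}\sqrt{\sigma_s+1}.$$

It uses the usual estimates $\hat\ell_{s,i}=\ell_{s,i}\mathbb 1(I_s=i)/x_{s,i}$ and their sum $\hat L_t^{obs}=\sum_{s:\,s+d_s<t}\hat\ell_s$.

> **Algorithm 1: FTRL with level counts**
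>
> For $t=1,2,\dots$:
> 1. Compute $\eta_t$, $\lambda_t$ and the counts $\sigma_{t,i,k}$.
> 2. Let $x_t$ minimize $G_t(x)=\langle\hat L_t^{obs},x\rangle+F_t(x)$ over $\Delta^{K-1}$.
> 3. Draw $I_t\sim x_t$.
> 4. If the observation from a round $s$ arrives, add $\hat\ell_s$ to the cumulative estimate.

The term $\lambda_tB$ slows the decay of small probabilities. The last term of (2) is a bonus for arms that have small probability in outstanding rounds. The level-$k$ bonus takes effect only if the arm climbs back above $q_k$.

The update is well defined. The series $B$ converges uniformly because $g_k^-\le g_k^-(0)=\beta_kq_k(2k+1)$. For $0\le w\le\lambda$,

$$\lambda g_k^--wg_k^+=(\lambda-w)g_k^--wg_k=(\lambda-w)g_k^-+w\beta_k\phi+\text{an affine function},\tag{3}$$

and $g_k^-$ is convex. Hence $F_t$ is strictly convex. The infinite slope of $\Psi$ at the boundary makes every coordinate of $x_t$ positive. By induction, only finitely many counts are nonzero in any round.

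## 4 Best-of-both-worlds Bounds on the Drifted Regret

We first state the guarantee for variable delays, and then its consequence for fixed delays.

**Theorem 1.** *Let $M=300\sqrt{(\sigma_{max}+1)K\log(eK)}$. For every horizon and all delays and losses as in Section 2, Algorithm 1 satisfies*

$$\overline{Reg}^{drift}_T\le42\sqrt{KT}+M.$$

*In the stochastic regime it also satisfies*

$$\overline{Reg}^{drift}_T\le441\sum_{i\ne i^*}\frac{\log(T+1)}{\Delta_i}+2M.$$

The proof is in Section 5. Combining the theorem with the lower bounds of Section 6 gives the minimax rate.

**Corollary 2.** *If all delays equal $d$ and $T\ge\max\{2d,\,2K\log^2(eK)\}$, then the minimax drifted regret in the adversarial regime is*

$$\Theta\big(\sqrt{KT}+\sqrt{Kd\log K}\big).$$

Thus the no-delay rate $\sqrt{KT}$ survives exactly when $d=\mathcal O(T/\log K)$. For example, take $K=2$ and $d=T/3$. The ordinary minimax regret is linear in $T$. The drifted regret of FTRL with (1) is $\Omega(T^{2/3})$ by Theorem 10, while that of Algorithm 1 is $\mathcal O(\sqrt T)$.

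**Remark 3.** Suppose that round $t$ requires $m_t\ge0$ independent draws from $x_t$, each with its own loss vector and delay. The number $m_t$ is fixed in advance and announced at the start of the round. Let all counts refer to draws, and set $\lambda_t=\max_{s\le t}\sqrt{\sigma_s+m_s}$. The only change in the proof is that the indicator in (4) below is multiplied by $m_t$. Theorem 1 then holds with $T$ replaced by the number of arrivals and $\sigma_{max}+1$ by $\max_t(\sigma_t+m_t)$.

Inserting rounds with $m_t=0$ covers any delay sequence, with simultaneous arrivals read one at a time. Rounds with large $m_t$ cover actors that reuse one copy of the policy for many samples.

## 5 Proof of Theorem 1

The following lemma takes the place of drift control. It concerns an arm that was sampled with probability $p$ and now has a much larger probability $y$. It says that lowering one count from $N$ to $N-1$ pays for the whole stability term of that arm.

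**Lemma 4 (Compensation).** *Let $0<11p<y\le1$, let $k$ satisfy $q_{k+1}\le p<q_k$, and let $N\ge1$. If a random variable $\hat\ell\ge0$ has $\mathbb E\hat\ell\le1$ and $\mathbb E\hat\ell^2\le1/p$, then*

$$\mathbb E\sup_{z\in[0,1]}\Big\{\hat\ell\,(y-z)-\sqrt N\beta_kD_\phi(z,y)-\big(\sqrt N-\sqrt{N-1}\big)g_k^+(z)\Big\}\le0.$$

The proof is in Appendix B. The idea is that the curvature has weight $\sqrt N\beta_k$, while the slope that is withdrawn has order $k\beta_k/\sqrt N$. Their product has order $1/p$, whatever the value of $N$. The remaining lemmas of this section are proved in Appendix A.

### 5.1 A Bound for Both Regimes

Fix the loss sequence and a comparator arm $j$. Let $\mathbb E_t$ denote expectation conditional on the arms and losses of the observations that arrived before round $t$. These determine $x_1,\dots,x_t$, since the algorithm does not use $I_s$ until its observation arrives. If $s+d_s=t$, the conditional law of $I_s$ is therefore $x_s$, and

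$$\mathbb E_t\hat\ell_{s,i}=\ell_{s,i},\qquad\mathbb E_t\hat\ell_{s,i}^2\le1/x_{s,i}.$$

We pass from $G_t$ to $G_{t+1}$ in two steps.

**Recording the draw.** Let $G_t^+$ be $G_t$ with the counts replaced by

$$\sigma^+_{t,i,k}=\sigma_{t,i,k}+\mathbb 1(x_{t,i}<q_k)\le\lambda_t^2.\tag{4}$$

This changes neither the minimizer nor the minimum.

**Lemma 5.** *For any set $U$ of arms, any levels $(k_i)_{i\in U}$ and any $x\in\Delta^{K-1}$,*

$$G_t^+(x)-\min G_t\ \ge\ \eta_t^{-1}D_\Psi(x,x_t)+\sum_{i\in U}\sqrt{\sigma^+_{t,i,k_i}}\;\beta_{k_i}D_\phi(x_i,x_{t,i}).$$

**Processing the arrival.** The function $B$ is convex and symmetric, so $B\ge B(\bar x)$ on the simplex. If nothing arrives in round $t$, then $G_{t+1}=G_t^++(\lambda_{t+1}-\lambda_t)B$. Hence

$$\min G_{t+1}-\min G_t\ge(\lambda_{t+1}-\lambda_t)B(\bar x).\tag{5}$$

If the observation from round $s$ arrives, then $\sigma_{t+1,i,k}=\sigma^+_{t,i,k}-\mathbb 1(x_{s,i}<q_k)$, and

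$$\begin{aligned}G_{t+1}(x)={}&G_t^+(x)+\langle\hat\ell_s,x\rangle+(\eta_{t+1}^{-1}-\eta_t^{-1})\Psi(x)+(\lambda_{t+1}-\lambda_t)B(x)\\&+\sum_{i,k}\Big(\sqrt{\sigma^+_{t,i,k}}-\sqrt{\sigma_{t+1,i,k}}\Big)g_k^+(x_i).\end{aligned}$$

Let $U_t=\{i:x_{t,i}>11x_{s,i}\}$ be the set of undersampled arms. For $i\in U_t$, choose $k_i$ with $q_{k_i+1}\le x_{s,i}<q_{k_i}$ and put $N_i=\sigma^+_{t,i,k_i}$. Round $s$ is counted in $N_i$, so $N_i\ge1$.

All terms of the last sum are nonnegative. We keep those indexed by $(i,k_i)$ with $i\in U_t$, and apply Lemma 5. This gives

$$\min G_{t+1}-\min G_t\ge\langle\hat\ell_s,x_t\rangle+(\lambda_{t+1}-\lambda_t)B(\bar x)-X_t-\sum_{i\in U_t}Y_{t,i},\tag{6}$$

where

$$X_t=\sup_{x\in\Delta^{K-1}}\Big\{\sum_{i\notin U_t}\hat\ell_{s,i}(x_{t,i}-x_i)-\eta_t^{-1}D_\Psi(x,x_t)-(\eta_{t+1}^{-1}-\eta_t^{-1})\Psi(x)\Big\},$$

$$Y_{t,i}=\sup_{z\in[0,1]}\Big\{\hat\ell_{s,i}(x_{t,i}-z)-\sqrt{N_i}\beta_{k_i}D_\phi(z,x_{t,i})-\big(\sqrt{N_i}-\sqrt{N_i-1}\big)g^+_{k_i}(z)\Big\}.$$

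Lemma 4 gives $\mathbb E_tY_{t,i}\le0$. The term $X_t$ contains the losses of well-sampled arms only, and behaves as it would without delay.

**Lemma 6 (Stability).** *For $t\in\mathcal T$,*

$$\mathbb E_tX_t\le\frac{21}{\sqrt{n_t+64}}\sum_{i\ne j}\sqrt{x_{t,i}}.$$

The delays enter the final bound only through the weight $\lambda_T$ on $B$, whose range is small.

**Lemma 7 (Penalty).** $B(e_j)-B(\bar x)\le170\sqrt{K\log(eK)}$.

We now sum (5) and (6) over $t\le T$. Since $G_{T+1}$ is used only in the analysis, we may take $\lambda_{T+1}=\lambda_T$. The endpoints satisfy

$$\min G_1\ge-128\sqrt K+\lambda_1B(\bar x),\qquad\min G_{T+1}\le G_{T+1}(e_j)\le\hat L^{obs}_{T+1,j}+\lambda_TB(e_j).$$

By Lemma 7, $128\sqrt K+\lambda_T(B(e_j)-B(\bar x))\le M$. Taking expectations yields

$$\mathbb E\sum_{s:\,s+d_s\le T}\big(\langle x_{s+d_s},\ell_s\rangle-\ell_{s,j}\big)\ \le\ \mathbb E\sum_{t\in\mathcal T}\sum_{i\ne j}\frac{21\sqrt{x_{t,i}}}{\sqrt{n_t+64}}+M.\tag{7}$$

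### 5.2 Stochastic Bound

We use the self-bounding argument of Zimmert and Seldin (2021). Since $\ell_s$ is independent of $x_{s+d_s}$,

$$\overline{Reg}^{drift}_T=\mathbb E\sum_{t\in\mathcal T}\sum_{i\ne i^*}\Delta_ix_{t,i}.$$

Average (7) over the losses with $j=i^*$, double it, and subtract this identity. The inequality $2a\sqrt z-\Delta z\le a^2/\Delta$ then gives

$$\overline{Reg}^{drift}_T\le\sum_{i\ne i^*}\sum_{n=0}^{T-1}\frac{441}{(n+64)\Delta_i}+2M\le441\sum_{i\ne i^*}\frac{\log(T+1)}{\Delta_i}+2M.$$

### 5.3 Adversarial Bound

In (7), use $\sum_i\sqrt{x_{t,i}}\le\sqrt K$ and $\sum_{n=0}^{T-1}(n+64)^{-1/2}\le2\sqrt T$. This gives $42\sqrt{KT}+M$ and completes the proof of Theorem 1. ∎

## 6 Lower Bounds

The three theorems of this section are proved in Appendix C. The first holds even if the learner knows $d$ and $T$.

**Theorem 8.** *Let all delays equal $d$, let $T\ge2d$, and fix any learner.*

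*(a) If $T\ge2K$, some stochastic instance gives $\overline{Reg}^{drift}_T\ge\sqrt{KT}/34$.*

*(b) If $d\ge K\log K$, some stochastic instance with $\sum_{i\ne i^*}1/\Delta_i\le2K+7\sqrt d$ gives $\overline{Reg}^{drift}_T\ge\sqrt{Kd\log K}/30$.*

*Proof of Corollary 2.* Theorem 1 gives the upper bound, since $\sigma_{max}\le d$. By averaging, each bound of Theorem 8 also holds for some fixed loss sequence. If $d\ge K\log K$, take the larger of the two. Otherwise $\sqrt{Kd\log K}\le K\log K\le\sqrt{KT}$, and part (a) suffices. ∎

Part (b) also shows that the additive term is needed in the stochastic bound. With $d=K^2$ and $T=2d$, the instance has $\sum_{i\ne i^*}\log T/\Delta_i=\mathcal O(K\log K)$, yet its drifted regret is $\Omega(K^{3/2}\sqrt{\log K})$.

That instance has small gaps. Under variable delays, a robust learner must pay the additive term even when all gaps equal $1/2$. Let $\mathcal D$ be the set of delay sequences with $d_t\in\{0,d\}$ for $t\le d$ and $d_t=d$ afterwards. Each has at most one arrival per round and $\sigma_{max}\le d$.

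**Theorem 9.** *Let $T=2d$ and $0<R\le d/32$. Suppose that a learner has drifted regret at most $R$ for every loss sequence and every delay sequence in $\mathcal D$. Then for the constant losses $\ell_t=(\frac12,1,\dots,1)$ and some delay sequence in $\mathcal D$,*

$$\overline{Reg}^{drift}_T\ge\frac{Kd\log K}{12288\,R}.$$

When $d$ is a large enough multiple of $K\log K$, the optimal adversarial guarantee $R=\Theta(\sqrt{Kd\log K})$ thus forces drifted regret $\Omega(\sqrt{Kd\log K})$ on this instance.

Finally, we show that the earlier methods cannot reach the optimal rate.

**Theorem 10.** *Let all delays equal $d\ge2$.*

*(a) Let $K\ge4$ and $T\ge d\log_2K$. Suppose that a learner always satisfies $x_{t,i}\le2x_{s,i}$ for $0\le t-s\le d$. Then its drifted regret is at least $\frac d2(\lfloor\log_2K\rfloor-1)$ on some constant loss sequence.*

*(b) Let $K=2$ and $T\ge3d$. Consider FTRL with the estimates $\hat\ell_s$ and the regularizer (1), where $\eta_t^{-1},\gamma_t^{-1}\ge0$ are deterministic, non-decreasing and not both zero. Its worst-case drifted regret is $\Omega(d^{2/3})$ as $d\to\infty$, uniformly over such tunings.*

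## 7 Discussion

We have shown that exploring with an outdated policy adds only $\sqrt{K\sigma_{max}\log K}$ to the drifted regret, in both regimes, and that this term is tight. For a fixed delay it does not grow with the horizon. It is attained without any bound on the ratio between the current policy and the sampling policy.

Our guarantees concern the drifted regret, and we make no claim about the ordinary adversarial regret of Algorithm 1. It is open whether one algorithm can be optimal for both. We also leave open the optimal rate when simultaneous arrivals are charged to a single distribution. Another question is whether policy lag is equally cheap in contextual bandits, where the counts would have to refer to policies.

## Appendix A: Proofs of the Lemmas for Algorithm 1

### A.1 Proof of Lemma 5

The difference $G_t^+-G_t$ is a finite linear combination of functions $g_k^+(x_i)$ with $x_{t,i}<q_k$. Each of them vanishes near $x_t$. So $x_t$ is a local minimizer of $G_t^+$, with value $\min G_t$.

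Let

$$H(x)=\eta_t^{-1}\Psi(x)+\sum_{i\in U}\sqrt{\sigma^+_{t,i,k_i}}\,\beta_{k_i}\phi(x_i).$$

By (3) and (4), the function $C=G_t^+-H$ is convex. For small $\theta>0$ and $x^\theta=x_t+\theta(x-x_t)$,

$$0\le G_t^+(x^\theta)-G_t^+(x_t)\le\theta\big(C(x)-C(x_t)\big)+H(x^\theta)-H(x_t).$$

Divide by $\theta$ and let $\theta\to0$ to get $C(x)-C(x_t)\ge-\langle\nabla H(x_t),x-x_t\rangle$. Hence $G_t^+(x)-G_t^+(x_t)\ge D_H(x,x_t)$, as claimed. ∎

### A.2 Proof of Lemma 6

The argument adapts the Tsallis-INF analysis of Zimmert and Seldin (2021). Write $\eta=\eta_t\le1/64$ and $S=\sum_{i\ne j}\sqrt{x_{t,i}}$.

For $b>0$ we have $2a\le3b+(a-b)^2/b$, since this is equivalent to $(a-2b)^2\ge0$. Therefore

$$-\Psi(x)\le2\sum_{i\ne j}\sqrt{x_i}\le3S+D_\Psi(x,x_t).$$

Also $0\le\eta_{t+1}^{-1}-\eta_t^{-1}\le32\eta\le1/(2\eta)$. It follows that $X_t\le96\eta S+Z$, where

$$Z=\sup_{x\in\Delta^{K-1}}\Big\{\sum_{i\notin U_t}\hat\ell_{s,i}(x_{t,i}-x_i)-\frac1{2\eta}D_\Psi(x,x_t)\Big\}.$$

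Whenever $1+2\eta u\sqrt y>0$, maximizing a quadratic in $\sqrt z$ gives

$$u(y-z)-\frac{(\sqrt z-\sqrt y)^2}{2\eta\sqrt y}\le\frac{2\eta u^2y^{3/2}}{1+2\eta u\sqrt y}\qquad\text{for all }z\ge0.\tag{8}$$

If $I_s\in U_t$, then $Z=0$. If $I_s=i\notin U_t$, then (8) gives $Z\le2\eta x_{t,i}^{3/2}/x_{s,i}^2$. This event has probability $x_{s,i}\ge x_{t,i}/11$, so it contributes at most $22\eta\sqrt{x_{t,i}}$ to $\mathbb E_tZ$. The arms $i\ne j$ thus contribute at most $22\eta S$ in total.

It remains to consider the event $I_s=j$ when $j\notin U_t$.

- If $x_{t,j}\le1/2$, then $\sqrt{x_{t,j}}\le\sqrt{1-x_{t,j}}\le S$, and the contribution is at most $22\eta S$.
- If $x_{t,j}>1/2$, then $\hat\ell_{s,j}\le1/x_{s,j}\le22$. Write $x_{t,j}-x_j=-\sum_{i\ne j}(x_{t,i}-x_i)$ and apply (8) to each $i\ne j$ with $u=-\hat\ell_{s,j}$. The denominators are at least $1-22/(32\sqrt2)>1/2$. Hence $Z\le4\eta\sum_{i\ne j}x_{t,i}^{3/2}/x_{s,j}^2\le2\eta S/x_{s,j}^2$, and the contribution is at most $44\eta S$.

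Altogether, $\mathbb E_tX_t\le(96+22+44)\eta S\le21S/\sqrt{n_t+64}$. ∎

### A.3 Proof of Lemma 7

Put $z_k=\min\{q_k,1/K\}$. Since $g_k^-(1)=0$,

$$B(e_j)-B(\bar x)\le K\sum_k\big(g_k^-(0)-g_k^-(1/K)\big)=\sum_kK\beta_kz_k\Big(k+1+\log\frac1{z_k}\Big).$$

For $k\le\log K$ the summand is at most $12\sqrt{e^k/k}\,\log K$. For $k>\log K$ it is at most $12K\sqrt{ke^{-k}}$.

In each range, the bound at the index nearest to $\log K$ is at most $12\sqrt{K\log(eK)}$. Each step away from that index multiplies the bound by at most $\sqrt{2/e}$. The claim follows because $24/(1-\sqrt{2/e})<170$. ∎

## Appendix B: Proof of the Compensation Lemma

Set $b=\sqrt N\beta_k$ and $v=\min\{1,1/(2bp)\}$. Note that $b\ge4\sqrt e>6$.

**The withdrawn bonus.** By definition, $g_k^+(z)\ge k\beta_k\max\{z-q_k,0\}$ on $[0,1]$. Since $p\ge e^{-k-1}$,

$$\big(\sqrt N-\sqrt{N-1}\big)k\beta_k\ge\frac{k\beta_k^2}{2b}=\frac{8e^k}b\ge\frac2{bp}\ge4v.$$

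Moreover $q_k\le ep<y/4$. Therefore

$$\big(\sqrt N-\sqrt{N-1}\big)g_k^+(z)\ge4v(z-q_k)\ge4v(z-y)+3vy.$$

**The stability term.** Let $\xi(a)=e^{-a}-1+a$. For any $u$,

$$\sup_{z\ge0}\{u(y-z)-bD_\phi(z,y)\}=by\,\xi(u/b),$$

with the maximum at $z=ye^{-u/b}$. So the supremum in the lemma is at most

$$y\Big[b\,\xi\Big(\frac{\hat\ell+4v}b\Big)-3v\Big].\tag{9}$$

For $a,a'\ge0$ we have $\xi(a)\le\min\{a,a^2/2\}$ and

$$\xi(a+a')=\xi(a)+\xi(a')+(1-e^{-a})(1-e^{-a'})\le\xi(a)+\tfrac12(a')^2+aa'.$$

Taking $a=\hat\ell/b$ and $a'=4v/b$ gives

$$\mathbb E\,b\,\xi\Big(\frac{\hat\ell+4v}b\Big)\le\min\Big\{\mathbb E\hat\ell,\frac{\mathbb E\hat\ell^2}{2b}\Big\}+\frac{8v^2}b+\frac{4v}b\le v+\frac{12v}b\le3v.$$

Hence (9) has nonpositive expectation. ∎

## Appendix C: Lower Bounds

A *transcript* consists of the learner's random seed (including the randomness used to draw arms), the delays, and a specified set of observations. We use the chain rule for relative entropy between transcripts. For $0\le\epsilon\le1/4$ we also use

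$$\mathrm{kl}(\tfrac12-\epsilon,\tfrac12)\le4\epsilon^2,\qquad\mathrm{kl}(\tfrac12,\tfrac12-\epsilon)\le4\epsilon^2,\qquad\mathrm{kl}(\tfrac12-\epsilon,\tfrac12+\epsilon)\le16\epsilon^2.$$

The next lemma is a form of Fano's inequality (see Gerchinovitz et al., 2020).

**Lemma 11.** *Let $m\ge2$, and let $P_1,\dots,P_m,Q$ be laws of a transcript. Let $y_1,\dots,y_m\ge0$ be functions of the transcript with $\sum_jy_j\le1$. If $\frac1m\sum_j\mathrm{KL}(P_j\|Q)\le\frac16\log m$, then $\mathbb E_{P_j}y_j\le3/4$ for some $j$.*

*Proof.* Let $a=\frac1m\sum_j\mathbb E_{P_j}y_j$ and $a'=\frac1m\sum_j\mathbb E_Qy_j\le1/m$. Data processing and joint convexity give $\mathrm{kl}(a,a')\le\frac16\log m$.

If $a>3/4$, then $\mathrm{kl}(a,a')\ge\mathrm{kl}(3/4,1/m)$. For $m=2$ this exceeds $0.13>\frac16\log2$. For $m\ge3$ it is at least $\frac34\log m-0.57>\frac16\log m$. Both cases are contradictions, so $a\le3/4$. ∎

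### C.1 Proof of Theorem 8

**(a)** We follow Auer et al. (2002). Let $n=T-d\ge T/2\ge K$ and $\epsilon=\frac16\sqrt{K/n}$. Under $Q$ all losses are independent Bernoulli$(1/2)$. Under $P_j$ the mean of arm $j$ is lowered to $1/2-\epsilon$.

For the transcript of all $n$ observations, $\sum_j\mathrm{KL}(Q\|P_j)\le4n\epsilon^2$. Put $y=\frac1n\sum_{t=d+1}^Tx_t$. By the inequalities of Pinsker and Jensen,

$$\frac1K\sum_j\mathbb E_{P_j}y_j\le\frac1K+\sqrt{2n\epsilon^2/K}\le\frac34.$$

So some $P_j$ gives drifted regret at least $\epsilon n/4\ge\sqrt{KT}/34$.

**(b)** The arms $I_1,\dots,I_d$ are drawn before any observation arrives, so their law does not depend on the losses. Let $m=\lceil\sqrt K\rceil$. Relabel the arms so that $1,\dots,m$ have the smallest expected numbers of draws in these rounds. The average of these $m$ numbers is at most $d/K$.

Let $\epsilon=\frac15\sqrt{K\log m/d}\le1/5$. Under $Q$, arms $1,\dots,m$ have Bernoulli$(1/2)$ losses and all other arms have loss $1$. Under $P_j$, for $j\le m$, the mean of arm $j$ is lowered to $1/2-\epsilon$. Each $P_j$ satisfies

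$$\sum_{i\ne j}\frac1{\Delta_i}\le2K+\frac{\sqrt K}{\epsilon}\le2K+7\sqrt d.$$

The transcript of the first $d$ observations determines $y=\frac1d\sum_{t=d+1}^{2d}x_t$, and

$$\frac1m\sum_j\mathrm{KL}(P_j\|Q)\le\frac{4\epsilon^2d}K\le\frac16\log m.$$

By Lemma 11, some $P_j$ gives drifted regret at least $\epsilon d/4\ge\sqrt{Kd\log K}/30$. ∎

### C.2 Proof of Theorem 9

Make each round $t\le d$ independently *fast* ($d_t=0$) with probability $R/d$, and *slow* ($d_t=d$) otherwise. Give the fast rounds the loss vector $(\frac12,1,\dots,1)$. No slow observation arrives during the first $d$ rounds. Hence

$$V=\sum_{t\le d}\mathbb E[1-x_{t,1}]$$

does not depend on the losses of the slow rounds.

The distribution $x_t$ is independent of whether round $t$ is fast. So on the constant instance, the drifted regret averaged over the delays is at least $RV/(2d)$. It remains to bound $V$ from below.

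Let $\epsilon=8R/d\le1/4$. We define $P_1,\dots,P_K$ by the losses in the slow rounds. Arm 1 always has loss $1/2$. Under $P_1$, all other arms have independent Bernoulli$(1/2+\epsilon)$ losses. Under $P_j$ with $j\ne1$, the mean of arm $j$ is changed to $1/2-\epsilon$. For the transcript of the observations from rounds $1,\dots,d$,

$$\frac1K\sum_j\mathrm{KL}(P_j\|P_1)\le\frac{16\epsilon^2V}K.$$

Suppose that the right-hand side is at most $\frac16\log K$. Put $y=\frac1d\sum_{t=d+1}^{2d}x_t$. By Lemma 11, $\mathbb E_{P_j}y_j\le3/4$ for some $j$.

Consider the drifted regret against this arm under $P_j$. Each fast round contributes at least $-1/2$, and there are $R$ fast rounds in expectation. Each slow round $t$ contributes at least $\epsilon(1-x_{t+d,j})$ in conditional expectation. The total is at least

$$\epsilon\Big(\frac d4-R\Big)-\frac R2\ge\frac54R.$$

This is impossible, because $P_j$ is a mixture of loss and delay sequences on which the drifted regret is at most $R$. Hence $V>K\log K/(96\epsilon^2)$, which gives $RV/(2d)>Kd\log K/(12288R)$. ∎

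### C.3 Proof of Theorem 10

**(a)** The distribution $x_{d+1}$ is chosen before any observation arrives. Choose $j$ with $\mathbb Ex_{d+1,j}\le1/K$. Give arm $j$ loss $0$ and all other arms loss $1$.

Let $r=\lfloor\log_2K\rfloor-1$. For $d<t\le(r+1)d$, the assumption gives $\mathbb Ex_{t,j}\le2^r/K\le1/2$. Each of these $rd$ rounds contributes at least $1/2$ to the drifted regret, and no round contributes a negative amount.

**(b)** Let $R$ be the maximum of $1$ and the worst-case drifted regret. Put $W_t=\eta_t^{-1}+\gamma_t^{-1}$, $W=W_{2d+1}$ and $h=\lfloor d/2\rfloor$. All loss vectors not specified below are zero.

*Step 1: the regularization is weak.* Take $\ell_s=(0,1)$ for $d<s\le2d$. These rounds are played uniformly. So in round $t=2d+1+n$, with $0\le n<d$, the optimality condition gives

$$\eta_t^{-1}\big(x_{t,2}^{-1/2}-x_{t,1}^{-1/2}\big)+\gamma_t^{-1}\log\frac{x_{t,1}}{x_{t,2}}=\hat L^{obs}_{t,2}-\hat L^{obs}_{t,1}\le2n.$$

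If $x_{t,2}\le1/4$, the left-hand side is at least $0.8W$. Thus $x_{t,2}>1/4$ whenever $n<0.4W$, and so $R\ge\frac14\min\{d,0.4W\}$. If $R\ge d/4$ we are done. We may therefore assume $W\le10R$.

*Step 2: an arm falls behind and recovers.* Now take $\ell_s=(0,1)$ for $s\le h$ and $\ell_s=(1,0)$ for $h<s\le2h$. The distributions $x_{d+1},\dots,x_{d+h}$ do not depend on losses after round $h$. Applying the regret bound to the sequence that is zero after round $h$ gives

$$\sum_{t=d+1}^{d+h}\mathbb Ex_{t,2}\le R.\tag{10}$$

We next show that FTRL gains little from the recovery, by a best-case bound of the kind studied by Guzmán et al. (2021). Shift the regularizer so that it vanishes at $\bar x$, and let $G_t$ be the resulting FTRL objective. The regularizer is then nonnegative, and from round $t$ to round $t+1$ it increases by at most $W_{t+1}-W_t$. Summing the inequalities $\min G_{t+1}\le G_{t+1}(x_t)$ over $t\le2d$ gives

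$$\min_i\hat L^{obs}_{2d+1,i}\le\sum_{s\le d}\langle\hat\ell_s,x_{s+d}\rangle+W.$$

The first $d$ rounds are played uniformly, so each $\hat L^{obs}_{2d+1,i}$ has mean $h$ and variance $h$. The expected loss charged for the first $d$ observations is therefore at least $h-\sqrt h-W$. Both arms have total loss $h$ on these rounds.

*Step 3: the stale samples arrive.* Extend the sequence of Step 2 to the rounds $d<s\le d+h$, with $\epsilon=1/(9\sqrt R)$. Arm 1 has loss $1/2$. Arm 2 has independent Bernoulli losses, with mean $1/2+\epsilon$ under $P_1$ and $1/2-\epsilon$ under $P_2$. For the transcript of all observations, (10) gives

$$\tfrac12\mathrm{KL}(P_2\|P_1)\le8\epsilon^2R<\tfrac16\log2.$$

Apply Lemma 11 with $Q=P_1$ and $y=\frac1h\sum_{s=d+1}^{d+h}x_{s+d}$. For some $j$, these rounds contribute at least $\epsilon h/4$ to the drifted regret against arm $j$ under $P_j$. Combining this with Steps 1 and 2,

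$$R\ge\frac h{36\sqrt R}-\sqrt h-10R.$$

Hence either $22R\ge h/(36\sqrt R)$ or $2\sqrt h\ge h/(36\sqrt R)$. In both cases $R=\Omega(d^{2/3})$. ∎
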